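# A short proof of the deep circuit variance formula for noisy parametrized quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trainability of a parametrized quantum circuit is commonly assessed through the variance of its loss function. For local 2-designs interleaved with an arbitrary channel, Crognaletti, Grossi and Bassi determined this variance at large depth using the theory of non-negative matrices. We give a short, self-contained proof of their formula. A maximum principle splits the locality vector of the observable into a stationary part and a part that telescopes over the layers. The limit, the absorption term and the convergence rates all follow from this splitting. One clause of the original statement, an exponential rate for the Cesàro average, is false. We prove the optimal rate $O(1/L)$, together with an exponential rate for the average over one period. Finally, we show that the closed form of the limit, previously obtained for single-qubit noise, holds for every channel.

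## I. Introduction

Variational quantum algorithms tune a circuit so as to minimize an expectation value. They become impractical when this value concentrates exponentially in the number of qubits, a situation known as a barren plateau [1]. For deep unitary circuits the variance is governed by the dynamical Lie algebra [2]. Noise can cause concentration by itself [3], while non-unital noise can also prevent it [4].

Crognaletti, Grossi and Bassi [5] described these regimes with one formula, valid for local 2-designs alternating with any fixed channel. Their main theorem expresses the deep circuit variance through the block structure of a *locality transfer matrix*. It includes an *absorption* term, which accounts for weight flowing from transient blocks into persistent ones. The description of second moments by a Markov chain on Pauli strings goes back to Refs. [6, 7], and other noisy versions are studied in Refs. [8, 9].

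The proof in Ref. [5] is the only one we know of. It uses Weingarten calculus, the Kadison–Schwarz inequality, the Perron–Frobenius and subinvariance theorems, and the cyclic decomposition of periodic matrices. It then follows each block of the powers of the transfer matrix to its limit, separately along each residue class of the depth.

In this work we prove the theorem without these tools, and without computing any block of a power of the matrix. We need only the invariance of the Haar measure and elementary linear algebra. The argument is the same whether the matrix is reducible or irreducible, periodic or aperiodic.

The underlying ideas are classical. Orthogonality of Pauli coefficients under random local gates is a standard tool in Pauli path methods [10, 11]. Our lemma is the maximum principle for Markov chains [12], combined with the equality case of the triangle inequality as in Wielandt's work [13]. The splitting into a fixed vector and a telescoping term is the device behind the mean ergodic theorem [14], and is known for Markov chains as Poisson's equation [15]. Our contributions are the reduction of the theorem to these ideas, the corrected Cesàro rate, and the closed form for general channels.

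Statement numbers and comments concerning Ref. [5] refer to its arXiv version. We have not compared them with the journal text.

## II. Motivating example

We adopt the setting of Ref. [5]. A register of $n$ qubits, of dimension $d=2^n$, is divided into $M$ groups of qubits, called subsystems. Given a channel $\mathcal E$, the circuit of depth $L$ is

$$
\Phi=\mathcal U_{L+1}\circ\mathcal E\circ\mathcal U_L\circ\cdots\circ\mathcal E\circ\mathcal U_1 . \tag{1}
$$

Here $\mathcal U_l$ is conjugation by $U_l=\bigotimes_m U_l^{(m)}$. The factors are independent, and each is drawn from an exact unitary 2-design on its subsystem, as in Appendix C of Ref. [5]. For a state $\rho$ and an observable $H$, let $\mathbb V^L$ be the variance of the loss $\operatorname{Tr}[\Phi(\rho)H]$. Adding a multiple of the identity to $H$ shifts the loss by a constant, so we assume $\operatorname{Tr}H=0$.

A single qubit shows which rates can be expected. Take $\rho=|0\rangle\langle0|$, $H=\sigma_z$ and

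$$
\mathcal E(X)=qX+(1-q)\operatorname{Tr}[X]\,\tau ,\qquad 0<q<1,
$$

where $\tau$ is a state whose Bloch vector has length $b$. Each random rotation makes the Bloch vector centred and isotropic. Its mean squared length therefore satisfies $s_0=1$ and $s_{L+1}=q^2s_L+(1-q)^2b^2$, and $\mathbb V^L=s_L/3$. Hence

$$
\mathbb V^L=\mathbb V^\infty+q^{2L}\Big(\frac13-\mathbb V^\infty\Big),\qquad 
\mathbb V^\infty=\frac{(1-q)\,b^2}{3(1+q)}<\frac13 . \tag{2}
$$

The variance converges exponentially, and its nonzero limit for $b>0$ is the simplest case of absorption. However, every term of the sequence exceeds the limit, so

$$
\frac1L\sum_{l=0}^{L}\mathbb V^l-\mathbb V^\infty\ \ge\ \frac{q^2}{L}\Big(\frac13-\mathbb V^\infty\Big). \tag{3}
$$

The exponential bound on the Cesàro average stated in Eq. (10) of Ref. [5] is therefore false, even in the aperiodic case. Dividing by $L+1$, or omitting the term $l=0$, does not repair it. The error occurs in the last step of that proof, where exponential convergence of the blocks is transferred to their running averages. We prove every other assertion of the theorem as stated, and replace this one by the best possible rate.

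## III. Locality and general channels

For $\kappa\in\{0,1\}^M$, let $\mathcal P_\kappa$ be the set of Pauli strings that act non-trivially on subsystem $m$ exactly when $\kappa_m=1$. Let $d_\kappa=|\mathcal P_\kappa|$, and let $\mathcal B_\kappa$ be the span of $\mathcal P_\kappa$. Pauli strings are unnormalized, so $P^2=\mathbb 1$.

**Definition III.1** (Ref. [5]). The *locality vector* of a Hermitian operator $X$ and the *locality transfer matrix* of the adjoint channel $\mathcal E^\dagger$ are

$$
(\ell_X)_\kappa=\frac1d\sum_{P\in\mathcal P_\kappa}\operatorname{Tr}[PX]^2,\qquad
T_{\kappa\lambda}=\frac{1}{d^2d_\lambda}\sum_{P\in\mathcal P_\kappa}\sum_{P'\in\mathcal P_\lambda}\operatorname{Tr}[P\,\mathcal E^\dagger(P')]^2 . \tag{4}
$$

The order of the indices is that of Appendix B of Ref. [5]. We use the pairing $(x,y)=\sum_\kappa x_\kappa y_\kappa/d_\kappa$ and the norm $\|x\|_1=\sum_\kappa|x_\kappa|$. Parseval's identity gives $\|\ell_X\|_1=\|X\|_2^2=\operatorname{Tr}[X^2]$. In particular, $|(\ell_\rho,x)|\le\|x\|_1$.

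The following terms apply to any non-negative square matrix $T$. It is *substochastic* if each column sums to at most one, in which case $\|Tx\|_1\le\|x\|_1$. Write $\lambda\to\kappa$ when $T_{\kappa\lambda}>0$, and call a set of indices *closed* if no arrow leaves it. An *essential class* $z$ is a minimal non-empty closed set. By minimality, distinct classes are disjoint, and any index of a class can be reached from any other. The *period* $p_z$ is the greatest common divisor of the lengths of the closed walks in $z$.

Listing the essential classes first gives

$$
T=\begin{pmatrix}\bigoplus_z T_z&R\\0&Q\end{pmatrix}, \tag{5}
$$

where the $T_z$ are the essential blocks of Ref. [5]. We write $x_Q$ for the restriction of $x$ to the remaining indices, and set $(x)_z=\sum_{\kappa\in z}x_\kappa$ and $d_z=\sum_{\kappa\in z}d_\kappa$.

## IV. Results

### A. Variance at finite depth

The theorem depends on the quantum setting only through two facts. Both appear in Ref. [5], and we prove them directly in Appendix A.

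**Proposition IV.1** (Transfer formula). *The matrix $T$ is substochastic, and $\mathbb V^L=(\ell_\rho,T^L\ell_H)$ for all $L\ge0$.*

### B. Deep circuit limit

Let $\mathcal Z$ be the set of essential classes for which $T_z$ has spectral radius one. It contains $\{0\}$, because $\mathcal E^\dagger(\mathbb 1)=\mathbb 1$. Let $p$ be the least common multiple of the periods $p_z$ with $z\in\mathcal Z$.

**Theorem IV.1** (Deep circuit variance). *The matrix $\mathbb 1-Q$ is invertible. For each $z\in\mathcal Z$, the block $T_z$ has a unique fixed vector $w_z$ whose entries sum to one, and this vector is strictly positive. Extend $w_z$ by zeros, and put $A=R(\mathbb 1-Q)^{-1}$ and*

$$
\mathbb V^\infty=\sum_{z\in\mathcal Z}(\ell_\rho,w_z)\big[(\ell_H)_z+(A\ell_H)_z\big], \tag{6}
$$

*where $A$ acts on $(\ell_H)_Q$. There are constants $C,\beta>0$, depending only on $T$, such that for all $\rho$, $H$ and $L\ge1$,*

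$$
\Big|\frac1L\sum_{l=0}^{L}\mathbb V^l-\mathbb V^\infty\Big|\le\frac CL\,\|H\|_2^2, \tag{7}
$$

$$
\Big|\frac1p\sum_{l=L}^{L+p-1}\mathbb V^l-\mathbb V^\infty\Big|\le Ce^{-\beta L}\,\|H\|_2^2 . \tag{8}
$$

*In particular, if all essential blocks are aperiodic, then $p=1$ and $|\mathbb V^L-\mathbb V^\infty|\le Ce^{-\beta L}\|H\|_2^2$.*

The proof, given in Appendix B, rests on the splitting

$$
\ell_H=\sum_{z\in\mathcal Z}c_zw_z+(\mathbb 1-T)y . \tag{9}
$$

The first term is fixed by $T$, and the second telescopes when summed over depths. Reading the rows of Eq. (9) identifies $c_z$ with the bracket in Eq. (6), so the absorption matrix appears before any limit is taken.

By Eq. (3), the order $1/L$ in Eq. (7) is optimal. Letting $q\to1$ in Eq. (2) shows that the constants must depend on the channel, as they also do in Ref. [5].

Corollary IV.1 of Ref. [5] evaluates $w_z$ when $\mathcal E$ is a unitary followed by single-qubit noise. That restriction can be removed.

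**Corollary IV.1** (Closed form). *For every channel $\mathcal E$, every $z\in\mathcal Z$ and every $\kappa\in z$, we have $(w_z)_\kappa=d_\kappa/d_z$. Consequently,*

$$
\mathbb V^\infty=\sum_{z\in\mathcal Z}\frac{(\ell_\rho)_z\big[(\ell_H)_z+(A\ell_H)_z\big]}{d_z}. \tag{10}
$$

*If $\mathcal E$ is unital, all the absorption terms in Eq. (10) vanish.*

The corollary is proved in Appendix C and is not needed for the theorem.

## V. Discussion

The original argument builds the limit of $T^L$ from the limits of its blocks. Its most laborious part is the off-diagonal block $\sum_l T_z^{\,l}R_zQ^{L-1-l}$, where $R_z$ consists of the rows of $R$ indexed by $z$.

One could instead add an absorbing state to make $T$ stochastic, and quote the limit theory of finite Markov chains. There, $R(\mathbb 1-Q)^{-1}$ is the familiar matrix of absorption probabilities [16]. This moves the work into the citation. Written out, that route needs the decay of the transient part, a convergence theorem for aperiodic classes, the cyclic decomposition of periodic classes, and an argument joining the three. In the present proof, one equality case of the triangle inequality supplies all the required information about $T$, and Eq. (9) treats all blocks at once.

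Corollary IV.1 also sharpens the physical picture. On a block that survives at large depth, the adjoint channel is an isometry, however correlated the noise may be. The limiting weight is thus uniform over the Pauli strings of the block. For the circuits of Eq. (1), absorption into such a block requires non-unital noise.

## Appendix A: Proof of Proposition IV.1

The map $\mathcal E^\dagger$ is positive and unital, so $-\mathbb 1\le\mathcal E^\dagger(P)\le\mathbb 1$ for every Pauli string $P$. By Parseval's identity,

$$
\sum_\kappa T_{\kappa\lambda}=\frac1{d_\lambda}\sum_{P\in\mathcal P_\lambda}\frac{\operatorname{Tr}[\mathcal E^\dagger(P)^2]}{d}\le1 . \tag{A1}
$$

The variance involves only first and second moments of the independent gates, so we may take them to be Haar distributed. Let $U$ be one layer, fix a Hermitian $X$, and set $x_P=\operatorname{Tr}[PU^\dagger XU]/\sqrt d$. For any fixed product unitary $V$, the layer $UV$ has the same law as $U$. Averages are therefore unchanged when every $P$ is replaced by $VPV^\dagger$. We use this twice.

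* If $P\ne P'$, take for $V$ a Pauli string anticommuting with $PP'$. Exactly one of $P,P'$ changes sign, so $\mathbb E[x_Px_{P'}]=0$. Likewise $\mathbb E[x_P]=0$ for $P\neq\mathbb 1$.
* Two strings in $\mathcal P_\kappa$ have, on each subsystem, the same eigenvalues and multiplicities. They are thus conjugate by a product unitary, and $\mathbb E[x_P^2]$ is constant on $\mathcal P_\kappa$. Conjugation by $U$ is an isometry of each $\mathcal B_\kappa$, so $\sum_{P\in\mathcal P_\kappa}x_P^2=(\ell_X)_\kappa$. The constant is therefore $(\ell_X)_\kappa/d_\kappa$.

Expanding a Hermitian $Y$ in Pauli strings now gives

$$
\mathbb E\operatorname{Tr}[YU^\dagger XU]^2=(\ell_Y,\ell_X). \tag{A2}
$$

Take $Y=\mathcal E(P)/\sqrt d$ and sum over $P\in\mathcal P_\kappa$. By Eq. (4), the result is the $\kappa$-th entry of the identity

$$
\mathbb E\,\ell_{\mathcal E^\dagger(U^\dagger XU)}=T\ell_X . \tag{A3}
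$$

Starting from $H$, apply Eq. (A3) in turn to the independent layers $U_{L+1},\dots,U_2$. Then apply Eq. (A2) to $U_1$, with $Y=\rho$. This shows that the second moment of the loss is $(\ell_\rho,T^L\ell_H)$. The mean is zero, since $\operatorname{Tr}H=0$ and the first item give $\mathbb E[U_{L+1}^\dagger HU_{L+1}]=0$. ∎

## Appendix B: Proof of Theorem IV.1

### 1. A maximum principle

**Lemma B.1.** *Let $T$ be any substochastic matrix. Suppose that $fT=\omega f$, where $f\ne0$ is a complex row vector and $|\omega|\ge1$. Then there is an essential class $z$ such that*

*(i) every column of $T_z$ sums to one;*

*(ii) $\omega^{p_z}=1$;*

*(iii) $f$ has no zero on $z$, and is constant on $z$ if $\omega=1$.*

*Proof.* Scale $f$ so that $\max_\kappa|f_\kappa|=1$. If $|f_\lambda|=1$, then

$$
1\le|\omega f_\lambda|=\Big|\sum_\kappa f_\kappa T_{\kappa\lambda}\Big|\le\sum_\kappa T_{\kappa\lambda}\le1 .
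$$

Equality holds throughout. So column $\lambda$ sums to one, and the point $\omega f_\lambda$ of the unit circle is a convex combination of the points $f_\kappa$ of the unit disc. This forces

$$
f_\kappa=\omega f_\lambda\quad\text{whenever }\lambda\to\kappa . \tag{B1}
$$

The set $\{\lambda:|f_\lambda|=1\}$ is therefore closed, and so contains an essential class $z$. This class satisfies (i) and (iii). Following Eq. (B1) around a closed walk of length $k$ in $z$ gives $\omega^k=1$, which implies (ii). ∎

### 2. Proof of the theorem

*Step 1: the terms of Eq. (6) are well defined.* If $gQ=g$, then the row vector $(0,g)$ is fixed by $T$ and vanishes on every essential class. By (iii), $g=0$. Hence $\mathbb 1-Q$ is invertible.

An essential class $z$ belongs to $\mathcal Z$ exactly when all columns of $T_z$ sum to one. One direction is (i), applied to $T_z$. For the other, the all-ones row vector is fixed by $T_z$, and by (ii) no eigenvalue has modulus above one.

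For $z\in\mathcal Z$ there is thus a vector $x\neq0$ with $T_zx=x$. For any such $x$ we have $T_z|x|\ge|x|$ entrywise. Both sides have the same sum, so they are equal. The support of $x$ is then closed, and hence is all of $z$. Normalizing $|x|$ gives $w_z>0$. It is unique, because two independent fixed vectors would have a nonzero combination with a zero entry. By Eq. (5), $Tw_z=w_z$.

*Step 2: the splitting.* Suppose that a row vector $f\ne0$ annihilates the range of $\mathbb 1-T$, that is, $fT=f$. By the lemma, $f$ is a nonzero constant on some $z\in\mathcal Z$, and so $fw_z\ne0$. Hence the vectors $w_z$ and the range of $\mathbb 1-T$ together span the whole space, which gives Eq. (9). Choosing the solution to depend linearly on $\ell_H$, we have

$$
\|y\|_1\le C_0\|\ell_H\|_1=C_0\|H\|_2^2 ,
$$

where $C_0$ depends only on $T$.

Now restrict Eq. (9) to the indices of $Q$, and separately sum its entries over $z\in\mathcal Z$. Since the columns of $T_z$ sum to one, we get

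$$
(\ell_H)_Q=(\mathbb 1-Q)y_Q,\qquad(\ell_H)_z=c_z-(Ry_Q)_z .
$$

Therefore $c_z=(\ell_H)_z+(A\ell_H)_z$. Inserting Eq. (9) into Proposition IV.1 gives $\mathbb V^l=\mathbb V^\infty+(\ell_\rho,(T^l-T^{l+1})y)$, and so

$$
\sum_{l=a}^{b-1}(\mathbb V^l-\mathbb V^\infty)=\big(\ell_\rho,(T^a-T^b)y\big),\qquad 0\le a<b. \tag{B2}
$$

*Step 3: the rates.* The right side of Eq. (B2) has modulus at most $2\|y\|_1$. Taking $a=1$ and $b=L+1$, and adding $0\le\mathbb V^0\le\|H\|_2^2$, proves Eq. (7) for any $C\ge1+2C_0$.

Let $F$ be the complex range of $\mathbb 1-T^p$, which is invariant under $T$. Suppose that $x=(\mathbb 1-T^p)u\ne0$ satisfies $Tx=\omega x$ with $|\omega|\ge1$. The eigenvalue $\omega$ also has a left eigenvector, so (i) and (ii) give $\omega^p=1$. Then, for every $k$,

$$
kx=\sum_{j=0}^{k-1}T^{jp}x=u-T^{kp}u .
$$

This is impossible, because the right side has norm at most $2\|u\|_1$. All eigenvalues of $T|_F$ thus lie in the open unit disc. By the Jordan normal form, there are $C_1,\beta>0$ such that $\|T^Lx\|_1\le C_1e^{-\beta L}\|x\|_1$ for all $x\in F$.

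For $a=L$ and $b=L+p$, the right side of Eq. (B2) is $(\ell_\rho,T^L(\mathbb 1-T^p)y)$. Its modulus is at most $2C_0C_1e^{-\beta L}\|H\|_2^2$, which proves Eq. (8). ∎

## Appendix C: Proof of Corollary IV.1

Fix $z\in\mathcal Z$, let $\mathcal P_z=\bigcup_{\kappa\in z}\mathcal P_\kappa$, and let $\mathcal B_z$ be its span. Write $\Lambda(X)=\mathcal E^\dagger(X)=\sum_aK_a^\dagger XK_a$ in Kraus form. Equality holds in Eq. (A1) for $\lambda\in z$, so $\Lambda(P)^2=\mathbb 1$ for every $P\in\mathcal P_z$.

We now use the multiplicative domain argument of Choi [17]. For $P\in\mathcal P_z$, the operators $D_a=PK_a-K_a\Lambda(P)$ satisfy $\sum_aD_a^\dagger D_a=\mathbb 1-\Lambda(P)^2=0$. They all vanish, and hence

$$
\Lambda(XP)=\Lambda(X)\Lambda(P)\quad\text{for all }X. \tag{C1}
$$

Let $P\ne P'$ belong to $\mathcal P_z$. Choose a subsystem on which they differ, and label them so that $P$ is non-trivial there. On this subsystem, $PP'$ acts as a non-identity Pauli string $\sigma$, up to a phase. Replace the corresponding factor of $P$ once by $\sigma$, and once by a string anticommuting with $\sigma$. Both resulting strings lie in $\mathcal P_z$, and one of them, $P''$, anticommutes with $PP'$. By Eq. (C1), the unitary $\Lambda(P'')$ anticommutes with $\Lambda(P)\Lambda(P')$. Hence $\operatorname{Tr}[\Lambda(P)\Lambda(P')]=0$.

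The $d_z$ operators $\Lambda(P')/\sqrt d$, with $P'\in\mathcal P_z$, are therefore orthonormal. They lie in $\mathcal B_z$ because $z$ is closed, so they form a basis of it. For $\kappa\in z$, Parseval's identity gives

$$
\sum_{\lambda\in z}T_{\kappa\lambda}d_\lambda=\frac1{d^2}\sum_{P\in\mathcal P_\kappa}\sum_{P'\in\mathcal P_z}\operatorname{Tr}[P\Lambda(P')]^2=d_\kappa . \tag{C2}
$$

By uniqueness, $(w_z)_\kappa=d_\kappa/d_z$. Then $(\ell_\rho,w_z)=(\ell_\rho)_z/d_z$, and Eq. (10) follows.

If $\mathcal E$ is unital, then $-\mathbb 1\le\mathcal E(P)\le\mathbb 1$. The sum over all indices $\lambda$ then satisfies

$$
\sum_\lambda T_{\kappa\lambda}d_\lambda=\frac1d\sum_{P\in\mathcal P_\kappa}\operatorname{Tr}[\mathcal E(P)^2]\le d_\kappa .
$$

Comparison with Eq. (C2) shows that the rows of $R$ indexed by $z$ vanish, and so $(A\ell_H)_z=0$. ∎
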